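# A Strategyproof Median for Three Agents on Every Metric Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized facility location for three agents on a continuous metric graph, with total distance as the objective. We give one explicit mechanism that is strategyproof in expectation on every graph. It draws a random triangle inscribed in a circle, uses the side lengths as weights for the agents, and selects a weighted median. Its worst-case approximation ratio over all graphs is an explicit constant $\rho\in(1.1325,1.1327)$. The best previous guarantee valid on all graphs was the $4/3$ of random dictatorship. The new bound also improves ten of the twelve three-agent bounds recently certified by computer for individual graphs.

The mechanism is majority-efficient: no location it selects is dominated by a lottery in the total distances of the three pairs of agents. We prove that $\rho$ is the optimal worst-case ratio among all strategyproof mechanisms with this property, even when they are tailored to the graph. Without majority efficiency we do not determine the optimum, which lies between the known lower bound $1.0782$ and $\rho$.

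## 1 Introduction

In strategyproof facility location, agents report points of a metric space and a mechanism responds with a lottery over locations for a facility. Each agent wants the facility nearby, and the designer wants the sum of the distances to be small. A mechanism is strategyproof (SP) if a false report never lowers an agent's expected distance. Its approximation ratio is the worst-case ratio of its expected total distance to the optimum.

On a tree, the median is both SP and optimal. Cycles change this already for three agents, the smallest number for which incentives cost anything. To our knowledge, the best three-agent guarantee valid on every graph has remained the factor $4/3$ of random dictatorship [1].

Rogowski and Dziubiński [14] recently developed methods for finding and certifying mechanisms on a given graph. They improved on $4/3$ for twelve graphs, each with its own computer-generated mechanism, and suggested that such computations might lead to explicit rules. This raises two questions. Is there one rule that extends the median to all graphs while preserving SP? How well can such a rule perform?

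We answer the first question with the *triangle mechanism*. Choose three independent uniform points on a circle, and let $w_1,w_2,w_3$ be the side lengths of the triangle they span. Given reports $x_1,x_2,x_3$, select a location $y$ minimizing $\sum_i w_i\,d(y,x_i)$. Define

$$
\rho=1+\frac4{\pi^2}\max_{0\le s\le1/2}\,(1-2s)\int_0^s\ln\Big(\frac{1-r}{r}\Big)\frac{dr}{1-r}.
$$

**Theorem 1.1 (Upper bound).** *For three agents on any metric graph, the triangle mechanism is SP and has approximation ratio at most $\rho$, where $1.1325<\rho<1.1327$. Its ratio equals $\rho$ on a graph with four vertices. It is optimal at every profile in which some point lies on a shortest path between each pair of agents.*

A weighted median with fixed weights is in general manipulable. Under the triangle distribution, however, the logarithms of the weight ratios are uniformly distributed. An agent's gain from a false report is then bounded by the integral of a derivative. Only boundary terms remain, and the triangle inequality makes them cancel.

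For the second question, we need to say what it means to extend the median. A location is *majority-efficient* if no lottery weakly lowers the total distance of every pair of agents and strictly lowers it for some pair. Every social optimum has this property, and on a tree only the median has it. A mechanism is majority-efficient if it selects only such locations. The triangle mechanism is an example.

**Theorem 1.2 (Matching lower bound under majority efficiency).** *For every $\alpha<\rho$, there is a metric graph on which no SP majority-efficient mechanism for three agents has approximation ratio at most $\alpha$.*

The theorem assumes no anonymity, continuity, or consistency across graphs. Its proof shows that, after a suitable averaging, incentives force weights that are independent of the reports, and then force the triangle distribution. Majority efficiency is a real restriction, since it excludes random dictatorship, for example. We do not claim that $\rho$ is optimal without it.

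**Related literature.** Moulin [10] characterized deterministic SP rules on the line. Schummer and Vohra [15] showed that deterministic SP onto rules are dictatorial on the cycles of a network. Procaccia and Tennenholtz [12] initiated approximate mechanism design without money, and Alon, Feldman, Procaccia, and Tennenholtz [1] analyzed random dictatorship on networks.

Later randomized mechanisms use the geometry of a particular space. Meir [9] obtained $5/4$ for three agents on the cycle, and Barak [3] obtained $4/\pi$ for any number of agents in the Euclidean plane. The work closest to ours is [14], which also surveys the bounds for more agents on the cycle. Section 3.4 compares our guarantee with its certificates.

Several of our tools have precedents. Babaioff, Kleinberg, and Slivkins [2] and Wilkens and Sivan [16] randomly rescale bids in order to compute monetary payments. Here the rescaling replaces payments altogether. Our weight distribution appears in Passare's evaluation of $\sum 1/n^2$ [11]. The step of the lower bound that yields fixed weights is a randomized analogue of Roberts's theorem [13]. It compares mixed derivatives of different agents' costs, in the spirit of Barberà, Bogomolnaia, and van der Stel [4] and Jehiel, Meyer-ter-Vehn, Moldovanu, and Zame [8].

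## 2 Model

### 2.1 Metric graphs and mechanisms

We use the model of [14] with three agents. A *metric graph* $G$ is a finite connected graph whose edges are intervals of positive length, with shortest-path distance $d$. Agents and the facility may lie at vertices or inside edges. The indices $i,j,k$ denote distinct agents when they occur together.

A *mechanism* $M$ maps each profile $x\in G^3$ to a lottery on $G$ with finite support. Write $\operatorname{cost}(M(x),z)$ for the expected distance from the outcome to $z$. The mechanism is *SP* if

$$
\operatorname{cost}(M(x),x_i)\le\operatorname{cost}(M(x_i',x_{-i}),x_i)\qquad\text{for all }x,\ i,\ x_i'.
$$

Its *social cost* at $x$ is $\operatorname{SC}=\sum_i\operatorname{cost}(M(x),x_i)$, and $\operatorname{OPT}=\min_y\sum_i d(y,x_i)$. Its *approximation ratio* is the least $\alpha$ such that $\operatorname{SC}\le\alpha\operatorname{OPT}$ at every profile.

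### 2.2 Weighted medians

Let

$$
\Omega=\{w\in\mathbb R^3:\ w_1+w_2+w_3=1,\ w_i<1/2\text{ for all }i\}.
$$

These are the side lengths of triangles with perimeter $1$. The closure $\bar\Omega$ is itself a triangle, and $w_i$ vanishes on it only at one corner. A *$w$-median* of $x$ is a point minimizing $\sum_i w_i\,d(\cdot,x_i)$.

Once the reports are inserted as vertices, each function $d(\cdot,x_i)$ is concave on every edge. Hence some vertex is a $w$-median, as observed by Hakimi [6]. Moreover, an interior point of an edge is a $w$-median only if every point of that edge is one.

Let $e_k$ be the standard basis vectors and put

$$
g_k=(1,1,1)-2e_k,\qquad \gamma_k(w)=\langle w,g_k\rangle=1-2w_k,\qquad \gamma=\min_k\gamma_k .
$$

Let $C$ be the cone of vectors $v\in\mathbb R^3$ with $v_i+v_j\ge0$ for all pairs. Equivalently, $v\in C$ when $\langle w,v\rangle\ge0$ on $\bar\Omega$. Every $v\in C$ equals $\sum_k z_kg_k$ with $z_k=(v_i+v_j)/2\ge0$. Since $v_i\le\sum_kz_k$ and $\gamma_j+\gamma_k=2w_i$,

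$$
\langle w,v\rangle\ge\gamma(w)\max_i v_i\quad\text{and}\quad\gamma(w)\le\min_i w_i
\qquad\text{for all }v\in C,\ w\in\bar\Omega. \tag{2.1}
$$

For a profile $x$, define $a_1,a_2,a_3\ge0$ by $d(x_i,x_j)=a_i+a_j$. These are the Gromov products of the reports [5]. The *normalized cost vector* of a point $y$ is $v(y)=(d(y,x_i)-a_i)_i$. It lies in $C$ by the triangle inequality, and $v(x_k)=a_kg_k$. The function $H(w)=\min_y\langle w,v(y)\rangle$ therefore satisfies

$$
0\le H(w)\le a_k\gamma_k(w)\qquad\text{for all }w\in\bar\Omega\text{ and all }k. \tag{2.2}
$$

In particular, if $w_k=1/2$, then $H(w)=0$ and $x_k$ is a $w$-median.

### 2.3 Majority efficiency

**Lemma 2.1 (Efficient locations).** *A location is majority-efficient if and only if it is a $w$-median for some $w\in\Omega$.*

*Proof.* The objectives with $w\in\Omega$ are, up to scaling, exactly the combinations of the three pair totals with strictly positive coefficients. Their minimizers are therefore majority-efficient.

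Conversely, consider the vectors that are coordinatewise at least the pair totals of some lottery. They form a polyhedron, by concavity on edges. A coordinatewise minimal point of a polyhedron minimizes over it some linear function with strictly positive coefficients [7]. ∎

## 3 The triangle mechanism

### 3.1 The distribution of weights

Use $(\ln(w_1/w_3),\ln(w_2/w_3))$ as coordinates on $\Omega$. Permutations of the agents act on these coordinates linearly, with determinant $\pm1$, and so preserve area. To single out agent $1$, put

$$
\tau=\frac{w_1}{w_2+w_3},\qquad \beta=\frac{w_2}{w_2+w_3}.
$$

Then $\Omega$ becomes the region $|2\beta-1|<\tau<1$, and the area element becomes $d\tau\,d\beta/(\tau\beta(1-\beta))$. The total area is $4\int_0^1\ln(1/r)(1-r^2)^{-1}dr=\pi^2/2$. Thus

$$
d\mu=\frac2{\pi^2}\,\frac{d\tau}{\tau}\,\frac{d\beta}{\beta(1-\beta)} \tag{3.1}
$$

is a permutation-invariant probability measure on $\Omega$.

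**Definition 3.1 (Triangle mechanism).** Fix an order of the vertices of $G$. Draw $w$ from $\mu$, and select the first $w$-median in the list consisting of $x_1,x_2,x_3$ followed by the vertices.

This agrees with the description in the introduction. The angles $\theta_i$ of a random inscribed triangle are uniform subject to $\sum_i\theta_i=\pi$, and its sides are proportional to $\sin\theta_i$. The map from $(\theta_1,\theta_2)$ to the logarithmic coordinates has Jacobian $\sum_{i<j}\cot\theta_i\cot\theta_j=1$, as in [11].

### 3.2 Strategyproofness

**Proposition 3.2 (Strategyproofness).** *The triangle mechanism is SP on every metric graph.*

*Proof.* By symmetry, consider agent $1$, located at $x_1$ and reporting $x_1'$. Fix $\beta\ne1/2$, write $R(y)=\beta d(y,x_2)+(1-\beta)d(y,x_3)$, and put

$$
\Phi(\tau)=\min_y\big[\tau d(y,x_1)+R(y)\big],\qquad
\Psi(\tau)=\min_y\big[\tau d(y,x_1')+R(y)\big].
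$$

Let $y_\tau$ and $y'_\tau$ be the minimizers selected by the mechanism. Both functions are concave and piecewise linear. Except at finitely many $\tau$, their derivatives are $\Phi'(\tau)=d(y_\tau,x_1)$ and $\Psi'(\tau)=d(y'_\tau,x_1')$.

Evaluating the first objective at $y'_\tau$ gives

$$
\Phi(\tau)\le\tau d(y'_\tau,x_1)+\Psi(\tau)-\tau\Psi'(\tau).
$$

With $h=(\Psi-\Phi)/\tau$, this yields

$$
d(y'_\tau,x_1)-d(y_\tau,x_1)\ \ge\ \Psi'(\tau)-\Phi'(\tau)-h(\tau)\ =\ \tau h'(\tau).
$$

By (3.1), the false report raises the agent's expected cost by at least

$$
\frac2{\pi^2}\int_0^1\frac{h(1)-h(|2\beta-1|)}{\beta(1-\beta)}\,d\beta. \tag{3.2}
$$

At both endpoints some agent holds half of the weight, so that agent's report is a minimizer. Put $\delta_j=d(x_1',x_j)-d(x_1,x_j)$. Then $h(1)=\beta\delta_2+(1-\beta)\delta_3$, while $h(|2\beta-1|)$ equals $\delta_2$ for $\beta>1/2$ and $\delta_3$ for $\beta<1/2$. The integral in (3.2) is therefore

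$$
(\delta_2-\delta_3)\int_0^{1/2}\frac{d\beta}{1-\beta}+(\delta_3-\delta_2)\int_{1/2}^1\frac{d\beta}{\beta}=0. \qquad∎
$$

### 3.3 Social cost and approximation

Expected costs are linear in $H$, with nonnegative coefficients. This will let us compare every profile with a symmetric one.

**Lemma 3.3 (Expected costs).** *Under truthful reports, the expected cost of agent $i$ is $a_i+\int H(w)/w_i\,d\mu$.*

*Proof.* The integrand is bounded by (2.1) and (2.2). Take $i=1$ and fix $\beta\ne1/2$. In the preceding notation,

$$
K(\tau):=\frac{H(w)}{w_1}=\frac{\Phi(\tau)-\tau a_1-\beta a_2-(1-\beta)a_3}{\tau}.
$$

Thus $d(y_\tau,x_1)-a_1=K+\tau K'$ almost everywhere. By (2.2), $K$ vanishes at $\tau=1$ and at $\tau=|2\beta-1|$. Hence $\tau K'$ integrates to zero against $d\tau/\tau$. ∎

**Proposition 3.4 (Approximation at a given profile).** *Suppose that $A=a_1+a_2+a_3>0$, and write $\operatorname{OPT}=(1+t)A$. Then $0\le t\le1/3$, and the triangle mechanism satisfies*

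$$
\frac{\operatorname{SC}}{\operatorname{OPT}}\le1+\frac{1-3t}{3(1+t)}\,\mu\{\gamma\le t\}. \tag{3.3}
$$

*For each $t\in[0,1/3]$, equality holds at a profile on a graph with four vertices.*

*Proof.* Equation (2.2) with equal weights gives $0\le tA\le\min_k a_k$, so $t\in[0,1/3]$. Put $S(w)=\sum_i1/w_i$. By Lemma 3.3, $\operatorname{SC}=A+\int HS\,d\mu$.

Since $S$ and $\mu$ are symmetric, we may replace $H(w)$ by its average over the six permutations of $w$. If $o$ is an optimal location, the bound $H(w)\le\langle w,v(o)\rangle$ averages to $At/3$. The bound $H\le a_k\gamma_k$, with $k$ the position of the largest weight, averages to $A\gamma/3$. Consequently,

$$
\operatorname{SC}\le A+\frac A3\int\min(t,\gamma)\,S\,d\mu. \tag{3.4}
$$

Now place the agents at the vertices of a triangle with edges of length $2$. Join a fourth vertex to each of them by an edge of length $1+t$. Here $A=3$, $\operatorname{OPT}=3+3t$, and $H=\min(t,\gamma)$, so (3.4) is an equality. The mechanism selects the fourth vertex when $\gamma>t$. Otherwise it selects a report, which has social cost $4$. Hence

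$$
\int\min(t,\gamma)\,S\,d\mu=3t+(1-3t)\,\mu\{\gamma\le t\}.
$$

Substitution into (3.4) proves both assertions. ∎

*Proof of Theorem 1.1.* If $A=0$, the reports coincide and the mechanism selects their location. A point lying between each pair of agents has $v(y)=0$, so $t=0$ and (3.3) gives optimality. It remains to maximize the right side of (3.3).

When $w_1$ is the largest weight, we have $1-\tau\le\beta\le\tau$ and $\gamma=(1-\tau)/(1+\tau)$. Put $s=2t/(1+t)$. Integrating (3.1) over $\beta$ and using symmetry gives

$$
\mu\{\gamma\le t\}=\frac{12}{\pi^2}\int_{1-s}^1\ln\Big(\frac{\tau}{1-\tau}\Big)\frac{d\tau}\tau=\frac{12}{\pi^2}J(s),
$$

where

$$
J(s)=\int_0^s\ln\Big(\frac{1-r}r\Big)\frac{dr}{1-r}
=\sum_{n\ge1}\frac{s^n}{n^2}+\ln s\,\ln(1-s)-\tfrac12\ln^2(1-s).
$$

Since $(1-3t)/(1+t)=1-2s$, the maximum is $\rho$.

We have $J(1/5)=0.54524\ldots$, which gives $\rho>1.1325$. The function $J$ is concave, because $(1-s)^2J''(s)=\ln(1/s-1)-1/s<0$. Its tangent at $1/5$ has slope $\frac54\ln4$, so $J(s)\le0.1987+1.7329s$. Maximizing the resulting quadratic gives

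$$
\rho\le1+\frac4{\pi^2}\cdot\frac{(2\cdot0.1987+1.7329)^2}{8\cdot1.7329}<1.1327. \qquad∎
$$

The proofs of SP and of the upper bound use only the triangle inequality and a finite set of candidate minimizers. They therefore apply to every finite metric space as well.

### 3.4 Comparison with certified bounds

Table 1 of [14] contains twelve upper bounds for three agents. Ten of them lie between $1.19092$ and $1.25885$, and Theorem 1.1 improves all ten. They include the bounds for three theta graphs and four further complete bipartite graphs. The other two are below $\rho$: $1.10747$ for the cycle and $1.13212$ for a four-cycle with a pendant edge.

The largest three-agent lower bound in that table exceeds $1.0782$ and applies to all SP mechanisms. The optimal ratio on worst-case graphs thus lies in $[1.0782,1.1327]$. The width of the known interval falls from about $0.255$ to less than $0.055$.

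## 4 Lower bounds for majority-efficient mechanisms

A mechanism on a particular graph may treat two profiles differently even when they offer the same cost vectors. We first average out this freedom, which leaves a rule acting on lists of cost vectors. We then show that the incentive constraints of this rule force the measure $\mu$.

**Definition 4.1 (Menus and schemes).** A *menu* is a finite list $V$ of vectors in $C$ that contains a positive multiple of each $g_k$. Put $H_V(w)=\min_{v\in V}\langle w,v\rangle$.

A *scheme* assigns to every menu $V$ a probability vector $q_V$ on its entries, with mean $u(V)=\sum_vq_V(v)\,v$, subject to the following condition. For all menus $V,V'$, every agent $i$, and every real function $\psi$ on the entries of $V$, if

$$
H_{V'}(w)\le\langle w,v\rangle+w_i\psi(v)\qquad\text{for all }v\in V,\ w\in\bar\Omega, \tag{4.1}
$$

then

$$
u_i(V')\le u_i(V)+\sum_vq_V(v)\,\psi(v). \tag{4.2}
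$$

Think of an agent whose truthful report produces $V'$, who can produce $V$ by lying, and whose true cost for the entry $v$ is $v_i+\psi(v)$. Condition (4.1) says that these true costs are consistent with $V'$. Inequality (4.2) says that the lie does not pay.

For $b\in(0,1)^3$, let $V_b=(g_1,g_2,g_3,b)$ and $p(b)=q_{V_b}(b)$. For $b=(t,t,t)$, this menu describes the four-vertex example in Proposition 3.4.

**Lemma 4.2 (Reduction to schemes).** *Suppose that every metric graph admits an SP majority-efficient mechanism with ratio at most $\alpha$. For all $0<\eta<t<1/3$, there is a scheme with the following property: if its function $p$ is continuous, then*

$$
\alpha\ge1+\frac{(1-3t)\,(1-p(t,t,t))}{3(1+\eta+t)}.
$$

The proof builds a graph in which each report carries a label modulo $n$, and the sum of the three labels determines the menu. Any agent can then produce any menu by changing only its own report. Averaging over labels with a fixed sum gives the scheme. Appendix A gives the construction.

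**Proposition 4.3 (Rigidity of schemes).** *For every scheme there is a constant $c\in[0,1]$ such that*

$$
p(b)=c\,\mu\{w:\langle w,b\rangle<\gamma(w)\}\qquad\text{for all }b\in(0,1)^3.
$$

When the entries of a menu approximate a smooth surface, a lottery over them corresponds to a distribution of weights. This distribution determines the derivatives of all three agents' costs. Equality of mixed derivatives then shows that it does not vary with the menu. Finally, $u(V)$ must be the mean of the lottery, and this makes the distribution uniform in logarithmic coordinates. Appendix B gives the proof.

*Proof of Theorem 1.2.* Suppose that every graph admits an SP majority-efficient mechanism with ratio at most $\alpha$. Take the scheme from Lemma 4.2. By Proposition 4.3, $p$ is continuous, since the set where $\langle w,b\rangle=\gamma(w)$ is $\mu$-null. The proposition also gives $1-p(t,t,t)\ge\mu\{\gamma\le t\}$.

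Letting $\eta\to0$ shows that $\alpha$ is at least the right side of (3.3) for every $t\in(0,1/3)$. Thus $\alpha\ge\rho$. ∎

## 5 Discussion and future directions

For three agents, the median extends from trees to all metric graphs as a random weighted median. The resulting mechanism is SP, and its worst-case ratio is optimal among SP majority-efficient mechanisms. Three questions remain.

1. **The unrestricted optimum.** The lower bound uses majority efficiency to prevent a mechanism from selecting a dominated report. Selecting such reports can strengthen incentives, and it may permit a ratio below $\rho$.
2. **Explicit hard graphs.** Theorem 1.2 relies on compactness and gives no bound on the size of the graph. Finite versions of the construction could be studied with the dual certificates of [14].
3. **Individual graphs.** The cycle admits a better ratio than $\rho$. It would be useful to know which distributions of weights are SP on a given graph.

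## Appendix A. Proof of the reduction to schemes

### A.1 A system of constraints

Let $B$ be the open cube of side $\eta$ centered at $(t,t,t)$. We construct a scheme together with probability vectors $q^r_b$ on $V_b$, for $b\in B$ and $r\in\{0,1,2,3\}$, where $q^0_b=q_{V_b}$. Write $u^r(b)$ for the mean of $q^r_b$, and $p^r(b)$ for the probability it gives to $b$. We require, for $b,b+se_i\in B$,

$$
u^r_i(b+se_i)\le u^r_i(b)+s\,p^r(b), \tag{A.1}
$$

$$
u^r_r(b)=u^{r-1}_r(b)\qquad(r=1,2,3), \tag{A.2}
$$

$$
3(1+\eta)+\sum_iu^3_i(b)\le\alpha\Big(3(1+\eta)+\sum_ib_i\Big). \tag{A.3}
$$

These conditions imply Lemma 4.2. By (A.1), $u_r^{r-1}$ is concave in $b_r$, with supergradient $p^{r-1}$. If $p^{r-1}$ is continuous, then $u_r^{r-1}$ is differentiable in $b_r$, so (A.1) and (A.2) give $p^r=p^{r-1}$. Continuity of $p$ thus gives $p^3=p$ on $B$. The coordinates of $g_k$ sum to $1$, so (A.3) at $(t,t,t)$ is the inequality in the lemma.

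The unknowns range over a product of simplices, which is compact, and every constraint is closed. It is therefore enough to satisfy any finite set of the constraints (4.2) and (A.1)–(A.3), up to an arbitrary additive error $\kappa>0$.

Fix such a set, and index the menus occurring in it by $\mathbb Z_n$. Include at least one menu $V_b$ with $b\in B$, and call menus of this form *special*. Let $\Lambda\ge1$ bound the absolute values of all coordinates in the listed menus. Each listed menu satisfies $H_V\le\Lambda\gamma$, and each special menu satisfies $H_V\le\gamma$.

### A.2 The graph

Choose $R$ much larger than $\Lambda$ and all the values $|\psi(v)|$ in the constraints. For each agent and each label in $\mathbb Z_n$, create two *agent vertices*: a *far* vertex of height $R$ and a *near* vertex of height $1+\eta$.

A *designated profile of stage $r$* places agents $1,\dots,r$ at near vertices of their own, and the other agents at far vertices of their own. Its menu is the one indexed by the sum of the three labels. At stage $0$ all triples of labels are allowed. At later stages we allow only triples whose menu is special.

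For each designated profile $x$ and each entry $v$ of its menu, create a new vertex, called a *site of $x$*. Join it to each $x_i$ by an edge of length $a_i+v_i$, where $a_i$ is the height of $x_i$. All lengths are positive, and the graph is connected.

Since all entries lie in $C$, the distance between two distinct agent vertices is at least the sum of their heights. Within a designated profile equality holds, because its menu contains multiples of the $g_k$. The heights therefore agree with the numbers $a_i$ of Section 2.2.

**Lemma A.1 (Medians at designated profiles).** *At a designated profile $x$, the site of an entry $v$ has normalized cost vector $v$. For $w\in\Omega$, every $w$-median is a site of $x$.*

*Proof.* Suppose first that the stage is positive. A path from $x_i$ that meets another agent vertex has length greater than $a_i+1$. The direct edges to the sites of $x$ are thus shortest paths. Every other vertex is distinct from and nonadjacent to some $x_i$, so it has a normalized coordinate greater than $1$. By (2.1) and $H_V\le\gamma$, it is not a $w$-median.

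Now suppose that the stage is $0$. A path from $x_i$ that meets another far vertex has length at least $a_i+R$. All neighbors of a stage-$0$ site are far, so the direct edges are again shortest.

A site of another stage-$0$ profile is nonadjacent to some $x_i$, and so it has a normalized coordinate at least $R$. The vertex $x_1$ also has such a coordinate. Since $x_1$ is adjacent only to stage-$0$ sites, every remaining vertex has first coordinate at least $R$. By (2.1), none of these vertices is a $w$-median.

In both cases, every edge has an endpoint that is not a $w$-median. This excludes the interiors of edges. ∎

### A.3 Enforcing the incentive constraints

Apart from (A.3), each constraint has the form (4.2). For (A.1), take $\psi=s$ on $b$ and $\psi=0$ elsewhere. Equation (A.2) consists of two such inequalities with $\psi=0$.

Consider one such constraint for agent $i$. Let $x$ be a designated profile with the menu $V$ and the stage on its right side. Changing only agent $i$'s vertex gives a unique designated profile $x'$ with the menu $V'$ and the stage on its left side. The map $x\mapsto x'$ is a bijection between the two sets of $n^2$ profiles. Write $a_i'$ for the height of $x_i'$.

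For every such constraint and every such $x$, add a *probe vertex* $z$. Join $z$ to $x_i'$ by an edge of length $R'-a_i'$. Join it also to each site $v$ of $x$, by an edge of length $R'+v_i+\psi(v)+\kappa$. Take $R'$ much larger than the diameter of the graph built so far and all the other parameters. Distances between the old vertices are unchanged, and Lemma A.1 remains true.

**Lemma A.2 (Medians at probe profiles).** *For $w\in\Omega$, every $w$-median $y$ of $(z,x_{-i})$ satisfies $d(z,y)-R'=d(x_i',y)-a_i'$.*

*Proof.* By (4.1), every vector $v+\psi(v)e_i$ lies in $C$. Hence $d(z,x_j)=R'+a_j$ for $j\ne i$, with a shortest path through $x_i'$. Call $\langle w,v(y)\rangle$, computed at the probe profile, the *value* of $y$.

Paths through $x_i'$ show that the minimum value is at most $H_{V'}(w)$. The value of $z$ is $R'\gamma_i>H_{V'}$, so $z$ is not a median.

Suppose that a shortest path from $z$ to a vertex $y$ starts with the edge to a site $v$ of $x$. We show that $y$ has value greater than $H_{V'}(w)$. There are four cases.

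1. *The path ends at the site.* The value is $\langle w,v\rangle+w_i(\psi(v)+\kappa)$, which exceeds $H_{V'}$ by (4.1).
2. *It continues to $x_j$ with $j\ne i$.* Since $w_i+w_j>w_k$, the triangle inequality shows that $y$ has at least the value of $x_j$, which is $a_j\gamma_j$. This exceeds $H_{V'}$, because either $a_j=R$, or $a_j=1+\eta$ and $V'$ is special.
3. *It continues to another probe.* Then $v_i(y)>\Lambda$, and (2.1) applies.
4. *It continues to $x_i$.* By Lemma A.1, the value is at least $H_V(w)+w_i(2a_i+2v_i+\psi(v)+\kappa)$. If $x_i$ is far, this exceeds $\Lambda w_i\ge H_{V'}$. If $x_i$ is near, the constraint is (A.1) or (A.2). Then $2a_i+2v_i+\psi(v)\ge2\eta$, whereas $H_{V'}\le H_V+\eta w_i$.

Thus every median vertex is reached from $z$ through $x_i'$. A median inside an edge is reached through an endpoint that is also a median, so the conclusion holds there too. ∎

Let $M$ be an SP majority-efficient mechanism on this graph with ratio at most $\alpha$. By Lemmas 2.1 and A.1, $M(x)$ is a lottery $q_x$ on the sites of $x$. For each probe,

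$$
\begin{aligned}
\operatorname{cost}(M(x'),x_i')-a_i'
&\le\operatorname{cost}(M(z,x_{-i}),x_i')-a_i'\\
&=\operatorname{cost}(M(z,x_{-i}),z)-R'\\
&\le\operatorname{cost}(M(x),z)-R'\\
&\le\sum_vq_x(v)\,\big(v_i+\psi(v)\big)+\kappa.
\end{aligned}
$$

The first and third lines use SP, and the second uses Lemmas 2.1 and A.2.

For each stage and menu, average $q_x$ over the corresponding $n^2$ designated profiles. Since $x\mapsto x'$ is a bijection, the averages satisfy the incentive constraints up to $\kappa$. The approximation guarantee at stage $3$ gives (A.3). This proves Lemma 4.2. ∎

## Appendix B. Proof of the rigidity of schemes

Fix a scheme. Taking $\psi$ constant in Definition 4.1 gives

$$
|u_i(V)-u_i(V')|\le\sup_\Omega|H_V-H_{V'}|/w_i. \tag{B.1}
$$

In particular, $u(V)$ depends only on $H_V$. If the menu $V'$ is obtained from $V$ by replacing one entry $y$ with $y+se_i$, then

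$$
u_i(V')\le u_i(V)+s\,q_V(y). \tag{B.2}
$$

### B.1 Smooth menus

Let $\mathcal S$ be the convex set of smooth functions on $\bar\Omega$ that are positive and have negative definite Hessian throughout $\bar\Omega$. For a smooth $F$, let $\nabla F(w)\in\mathbb R^3$ be the gradient of its extension that is homogeneous of degree $1$. Thus $\langle\cdot,\nabla F(w)\rangle$ is the affine tangent to $F$ at $w$.

Let $L>0$. If $F=\min_{y\in Z}\langle\cdot,y\rangle$ is positive on $\bar\Omega$ and $Z$ is finite, put

$$
u^L(F)=u(Z,Lg_1,Lg_2,Lg_3).
$$

This menu has $H_V=\min(F,L\gamma)$, which equals $L\gamma$ near the boundary. By (B.1), $u^L$ therefore extends continuously, in the uniform norm, to all positive continuous concave functions. For every $L$,

$$
|u_i^L(F)-u_i^L(F')|\le\sup_\Omega|F-F'|/w_i. \tag{B.3}
$$

We write $\nu(f)$ for $\int f\,d\nu$.

**Lemma B.1 (First-order conditions).** *For $F\in\mathcal S$ and $L>0$, there is a measure $\nu_F^L$ on $\bar\Omega$ of mass at most $1$ such that*

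$$
u_i^L(F+sw_if)\le u_i^L(F)+s\,\nu_F^L(f)+Ks^2 \tag{B.4}
$$

*for every agent $i$, smooth $f$, and real $s$ with $F+sw_if\in\mathcal S$. Here $K$ depends only on $F$ and $f$. Moreover,*

$$
\Big|\sum_iu_i^L(F)-L\big(1-\nu_F^L(1)\big)\Big|\le3\sup|\nabla F|. \tag{B.5}
$$

*Proof.* Form menus from $Lg_1,Lg_2,Lg_3$ and the vectors $\nabla F(w)$, with $w$ in increasingly fine finite grids. Move the probability of $\nabla F(w)$ to the point $w$, and let $\nu_F^L$ be a weak subsequential limit. The coordinates of $Lg_k$ sum to $L$, which gives (B.5).

For some $c_0>0$, we have $F(w')\le\langle w',\nabla F(w)\rangle-c_0|w'-w|^2$ on $\bar\Omega$. Since $f$ is Lipschitz, there is a $K$ such that

$$
F(w')+sw_i'f(w')\le\langle w',\nabla F(w)\rangle+w_i'\big(sf(w)+Ks^2\big).
$$

Given $\kappa>0$, every sufficiently fine menu $V'$ for $F+sw_if$ satisfies $H_{V'}\le\min(F+sw_if,L\gamma)+\kappa w_i$. Apply (4.2) with $\psi=sf(w)+Ks^2+\kappa$ on $\nabla F(w)$ and $\psi=\kappa$ on each $Lg_k$. Passing to the limit gives (B.4). ∎

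### B.2 The weights do not depend on the menu

Write $\lim_L$ for the limit along a fixed free ultrafilter on the positive integers.

**Lemma B.2 (A fixed distribution).** *There is a measure $\nu$ on $\bar\Omega$ of mass at most $1$ such that*

$$
\lim_L\big[u_1^L(F')-u_1^L(F)\big]=\int\frac{F'-F}{w_1}\,d\nu \tag{B.6}
$$

*whenever $F,F'\in\mathcal S$ agree near the corners of $\bar\Omega$. The same holds for positive concave piecewise-linear functions that agree and are affine near each corner.*

*Proof.* We first show that the left side depends only on $F'-F$. Let $F_0,F_1,F_0+h,F_1+h\in\mathcal S$, where $h$ vanishes near the corners. Put $P=F_1-F_0$ and $\chi=h/w_1$. Given $\kappa>0$, choose a polynomial $m$ divisible by $w_1w_2w_3$ with $|m-\chi|\le\kappa$. This is possible because $\chi/(w_1w_2w_3)$ extends continuously to $\bar\Omega$.

Let $E_0$ be the space of functions spanned by $\chi$, the monomials of degree at most $\deg m$, and the products of these monomials with $P$. Let $E=\sum_jw_jE_0$. This finite-dimensional space contains $E_0$, since $\sum_jw_j=1$. Fix $L$. On the open set of $\theta\in E$ with $F_0+\theta\in\mathcal S$, write

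$$
U(\theta)=u^L(F_0+\theta),\qquad \nu_\theta=\nu^L_{F_0+\theta}.
$$

**Mixed derivatives.** Let $D_e$ denote differentiation with respect to $\theta$ in the direction $e\in E$. For $f\in E_0$, the continuous function $U_j$ is Lipschitz in the direction $w_jf$ by (B.3). By (B.4),

$$
D_{w_jf}U_j=\nu_\theta(f)
$$

almost everywhere, and hence in the sense of distributions.

Put $T(e,f)=D_e\,\nu_\theta(f)$. Distributional derivatives commute, so $T(w_jg,f)=T(w_jf,g)$ for $f,g\in E_0$. Summing over $j$ gives $T(g,f)=T(f,g)$. If also $w_jf\in E_0$, these identities yield $T(g,w_jf)=T(w_jg,f)$. We can therefore move the factors of each monomial of $m$ to the first argument, one at a time. This gives

$$
D_P\,\nu_\theta(m)=D_{Pm}\,\nu_\theta(1). \tag{B.7}
$$

**Near constancy of the total mass.** For $s$ in a small interval $[0,\sigma]$, put

$$
X(s)=U_1(sPm+P+h)-U_1(sPm+P)-U_1(sPm+h)+U_1(sPm).
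$$

Convolve the functions of $\theta$ with a smooth probability kernel of small support, so that the derivative identities hold pointwise. Since $D_hU_1=\nu_\theta(\chi)$ and $|m-\chi|\le\kappa$, equation (B.7) gives

$$
\Big|X(s)-\frac d{ds}\int_0^1\!\!\int_0^1\nu_{sPm+rP+r'h}(1)\,dr\,dr'\Big|\le2\kappa.
$$

Each $Pm/w_j$ is bounded. By (B.3) and (B.5), the double integral therefore varies by $O(1/L)$ as $s$ ranges over $[0,\sigma]$. Also $X(s)=X(0)+O(\sigma)$ by (B.3). Averaging over $s$ and shrinking the kernel gives

$$
|X(0)|\le2\kappa+O(\sigma)+O\big(1/(\sigma L)\big),
$$

with constants independent of $L$ and $\sigma$. Let $L\to\infty$, then $\sigma\to0$, and then $\kappa\to0$. We obtain $\lim_LX(0)=0$, as claimed.

**The measure.** Write $\ell(h)$ for the left side of (B.6) when $F'-F=h$. Subdividing and reversing the segment from $F$ to $F'$ gives $\ell(\pm h/n)=\pm\ell(h)/n$. Fix $F_*\in\mathcal S$, and let $\nu$ be the weak limit of $\nu^L_{F_*}$ along the ultrafilter. For large $n$, (B.4) at $F_*$ gives

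$$
\pm\ell(h)/n\le\pm\nu(h/w_1)/n+O(n^{-2}).
$$

Thus $\ell(h)=\nu(h/w_1)$.

For the last assertion, extend both functions to the plane as minima of their affine pieces. Convolve them with a symmetric kernel of radius $\epsilon$, and add $\epsilon(1/2-|w|^2)$. For small $\epsilon$, the results lie in $\mathcal S$ and agree near the corners.

The convolution changes nothing near the corners, and the added term is $O(\epsilon w_1)$ on $\bar\Omega$. Each function thus changes by $O(\epsilon w_1)$, and (B.3) lets us pass to the limit. ∎

### B.3 Returning to finite menus

Lemma B.2 concerns menus whose multiples of the $g_k$ tend to infinity. We now return to finite multiples, one agent at a time. For $\lambda\in(0,\infty)^3$, let $W_\lambda=(\lambda_1g_1,\lambda_2g_2,\lambda_3g_3)$ and $H_\lambda=H_{W_\lambda}$.

**Lemma B.3 (Finite menus).** *Let $V=(Z,W_\lambda)$, where $Z$ is a finite list in the interior of $C$. Then*

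$$
u_i(V)=u_i(W_\lambda)+\int\frac{H_V-H_\lambda}{w_i}\,d\nu. \tag{B.8}
$$

*Moreover, for each entry $y$ of $Z$,*

$$
\nu\{w:y\text{ is the only minimizer in }V\}\le q_V(y)\le\nu\{w:y\text{ is a minimizer in }V\}. \tag{B.9}
$$

*Proof.* Fix $\delta>0$, and consider lists $Z$ whose entries satisfy $\langle w,y\rangle>\delta$ on $\bar\Omega$. For $\epsilon\in\mathbb R^3$ with $0\le\epsilon_k<\min(\delta,\lambda_1,\lambda_2,\lambda_3)$, append to $Z$ the three vectors $\lambda_kg_k+\epsilon_ke_k$. Let $F_{Z,\epsilon}(w)$ be the minimum of $\langle w,\cdot\rangle$ over this extended list. No entry of $Z$ is a minimizer near a corner. Appending also the vectors $Lg_k$ gives a menu $V^L_{Z,\epsilon}$.

Let $\mathrm S_j(\epsilon)$ be the following statement: whenever $Z'$ differs from $Z$ only in the $j$th coordinate of one entry,

$$
\lim_L\big[u_j(V^L_{Z',\epsilon})-u_j(V^L_{Z,\epsilon})\big]=\int\frac{F_{Z',\epsilon}-F_{Z,\epsilon}}{w_j}\,d\nu.
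$$

We use three observations.

1. If the $\epsilon_k$ are positive and distinct, then $F_{Z,\epsilon}$ is positive and is affine near each corner. Lemma B.2 gives $\mathrm S_1(\epsilon)$.
2. Replacing $\epsilon_j$ by $0$ changes each side of $\mathrm S_j(\epsilon)$ by at most $2\epsilon_j$, using (B.1) for the left side. Thus $\mathrm S_j$ is preserved as $\epsilon_j\to0$.
3. The statement $\mathrm S_j(\epsilon)$ implies $\mathrm S_k(\epsilon)$ for every $k$.

To prove the third, let $\bar q(y)$ be the limit in $L$ of the probability of $y\in Z$. By (B.2) and $\mathrm S_j(\epsilon)$, it lies between the one-sided derivatives of the right side with respect to $y_j$. These are the $\nu$-measures of the sets where $y$ is the only minimizer and where it is a minimizer.

Now vary $y_k$. The sets where $y$ ties for the minimum are disjoint for different values of $y_k$, so all but countably many are $\nu$-null. By (B.2), the left side of $\mathrm S_k(\epsilon)$ is concave in the varying coordinate, with supergradient $\bar q(y)$. The two sides are therefore Lipschitz functions with the same derivative almost everywhere. Both vanish at $Z'=Z$, so they agree.

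Applying the observations for $j=1,2,3$ in turn gives $\mathrm S_i(0)$ for every $i$. At $\epsilon=0$, the entries $Lg_k$ do not affect $u$ once $L\ge\max_k\lambda_k$. Raise the $i$th coordinates of the entries of $Z$, one at a time, until none of them is ever a minimizer. This gives (B.8).

Combining (B.8) with (B.2) and taking one-sided derivatives gives (B.9). Since $\delta$ was arbitrary, the lemma follows. ∎

### B.4 Identifying the distribution

*Proof of Proposition 4.3.* Define $\omega\in\mathbb R^3$ by $\langle\omega,\lambda_kg_k\rangle=1$ for $k=1,2,3$. For $V=(Z,W_\lambda)$, the vector $u(V)$ is the mean of $q_V$, so

$$
\langle\omega,u(V)\rangle-1=\sum_{y\in Z}q_V(y)\big(\langle\omega,y\rangle-1\big). \tag{B.10}
$$

Let $h$ be smooth with compact support in $\Omega$. Fix $F\in\mathcal S$, and scale $h$ so that $F+h\in\mathcal S$. Choose $\lambda$ so large that $F$ and $F+h$ are both smaller than $H_\lambda$ on the support of $h$. Require also that $\nu\{F=H_\lambda\}=0$. This excludes only countably many $\lambda$ on each ray.

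Approximate $F$ by finite lists $Z$ of tangent vectors. Add to each entry a small multiple of $(1,1,1)$, chosen so that all ties involving entries of $Z$ are $\nu$-null. The minimizing entry of $Z$ at $w$ converges to $\nabla F(w)$. Substitute (B.8) and (B.9) into (B.10). Bounded convergence gives

$$
\langle\omega,u(W_\lambda)\rangle-1+\int_{\{F<H_\lambda\}}(F-H_\lambda)\sum_i\frac{\omega_i}{w_i}\,d\nu
=\int_{\{F<H_\lambda\}}\big(\langle\omega,\nabla F\rangle-1\big)\,d\nu.
$$

The same identity holds for $F+h$, with the same domain of integration. Subtraction yields

$$
\sum_i\omega_i\int\Big(\partial_ih-\frac h{w_i}\Big)d\nu=0.
$$

The permitted vectors $\lambda$ are dense in an open set, so the corresponding vectors $\omega$ span $\mathbb R^3$. Each of the three integrals therefore vanishes.

Take $h=w_if$, where $f$ is smooth, compactly supported in $\Omega$, and extended homogeneously of degree $0$. We obtain

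$$
\int w_i\,\partial_if\,d\nu=0 .
$$

The operators $w_1\partial_1$ and $w_2\partial_2$ are the partial derivatives in the logarithmic coordinates of Section 3.1. Thus both distributional derivatives of $\nu$ vanish in these coordinates. Since $\Omega$ is connected, the restriction of $\nu$ to $\Omega$ is $c\mu$ for a constant $c$. The mass of $\nu$ is at most $1$, so $c\in[0,1]$.

Finally, apply (B.9) to $V_b$. The entry $b$ is never a minimizer on the boundary of $\Omega$, and its ties lie on three lines, which are $\mu$-null. Hence $p(b)=c\,\mu\{\langle w,b\rangle<\gamma\}$. ∎

## References

[1] N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

[2] M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2), 2015.

[3] Z. Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

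[4] S. Barberà, A. Bogomolnaia, and H. van der Stel. Strategy-proof probabilistic rules for expected utility maximizers. *Mathematical Social Sciences* 35, 1998.

[5] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, Springer, 1987.

[6] S. L. Hakimi. Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research* 12, 1964.

[7] H. Isermann. Proper efficiency and the linear vector maximum problem. *Operations Research* 22, 1974.

[8] P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. R. Zame. The limits of ex post implementation. *Econometrica* 74, 2006.

[9] R. Meir. Strategyproof facility location for three agents on a circle. In *Proceedings of SAGT*, 2019.

[10] H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35, 1980.

[11] M. Passare. How to compute $\sum 1/n^2$ by solving triangles. *American Mathematical Monthly* 115, 2008.

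[12] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1(4), 2013.

[13] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.

[14] K. Rogowski and M. Dziubiński. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.

[15] J. Schummer and R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory* 104, 2002.

[16] C. A. Wilkens and B. Sivan. Single-call mechanisms. In *Proceedings of EC*, 2012.
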